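# An Exact Local Lemma Threshold for Contingent Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring and diagnosis problems often involve many observations, each unsurprising on its own. In a contingent Bayesian network (CBN), the part of the model that is relevant to an observation changes with the outcome. We ask how much is gained when these parts overlap little. Consider a structurally well-defined CBN with countable domains and $m$ observations, each of prior probability at least $1-p$. Suppose that in every outcome, the relevant network of each observation meets at most $\Delta$ others. In an ordinary Bayesian network, the Lovász local lemma guarantees that the evidence is possible for $p$ up to order $1/\Delta$. We show that for CBNs the threshold is exactly $2^{-\Delta}$. Below it, the evidence has probability at least $(1-2^\Delta p)^{m/2^\Delta}$, and knockout tournaments attain this bound. At the threshold the evidence can be impossible, and even when it is possible, no black-box inference algorithm has a cost bounded in terms of $m$ and $\Delta$. We also give an unbiased posterior estimator for the case where $p\le 16^{-\Delta}/(2000(\Delta+1)^3)$ and the query's relevant network always meets those of at most $\Delta+1$ observations. It has variance at most 5 and uses fewer than three prior samples on average, however large $m$ is.

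## 1 Introduction

A system that monitors a large plant or a communication network receives many reports, and most of them say that nothing is wrong. Each report concerns a small part of the world. Which part it concerns may itself be uncertain, because the relations among objects are unknown.

Milch et al. [11] introduced contingent Bayesian networks (CBNs) for models with uncertain dependencies. Their results follow a common pattern: a property that an ordinary Bayesian network (BN) needs globally is needed by a CBN only in each outcome separately. A CBN with cycles and infinite ancestor sets still defines a distribution, provided that no single outcome activates them. Their likelihood weighting algorithm then instantiates only the variables that are relevant in the outcome being sampled.

This controls the cost of one sample, but not the number of samples, which is governed by the probability $P(\mathbf e)$ of the evidence. For an ordinary BN, the Lovász local lemma [6] bounds this probability from below. Suppose each observation has probability at least $1-p$, and its ancestral set meets those of at most $\Delta\ge1$ others. Then $P(\mathbf e)>0$ whenever $4p\Delta\le1$. Under a somewhat stronger polynomial condition, constraints on independent variables also admit efficient counting and sampling [10]. It is natural to hope that these conditions, too, need only hold in each outcome.

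**Example 1.** *There are $m$ radio stations, with a separate channel between each pair. Every station picks one of its channels at random, tests it, and raises an alarm if it is broken. We observe that no alarm is raised.*

In the BN for this example, every two alarms share a parent, so the dependency graph has degree $m-1$. But in any one outcome, an alarm shares a relevant variable with at most one other alarm. We say that the evidence has *overlap* 1. The next example shows that small overlap is worth much less than small degree.

**Example 2.** *A knockout tournament has $2^\Delta$ players, and each match is decided by a fair coin. Afterwards, every player tells us that someone else won the tournament.*

Each report is true with probability $1-2^{-\Delta}$. It depends only on the matches that the player took part in, and these are shared with at most $\Delta$ opponents. Yet the reports cannot all be true.

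Our main result is that nothing is worse than a tournament. If $p<2^{-\Delta}$, evidence of overlap $\Delta$ is always possible, and its probability is smallest for disjoint tournaments. This holds for every structurally well-defined CBN, whatever the sizes of its domains and relevant networks.

We define overlap in Sec. 2 and prove the lower bound on $P(\mathbf e)$ in Sec. 3, where we also derive a convergence rate for likelihood weighting. In Sec. 4 we show that the bound is attained, and that at $p=2^{-\Delta}$ no black-box algorithm has any such rate. In Sec. 5 we give an estimator whose sample size does not depend on $m$, under a stronger exponential condition on $p$ and an overlap condition on the query. Related work is discussed in Sec. 6.

## 2 Relevant networks and overlap

We recall what we need from [11]. A CBN has countably many variables, each with a countable domain. An *outcome* $\omega$ is any assignment of values to all the variables. An *instantiation* $\sigma$ assigns values to some of them, and we identify it with the event that those values occur. Each variable has a decision tree that splits on other variables, with a distribution at each leaf. An instantiation *supports* $X$ if it determines the leaf of $X$'s tree. It is *self-supporting* if it supports every variable that it assigns.

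Throughout, the CBN is *structurally well-defined*: no outcome activates a cycle, an infinite receding chain, or infinitely many edges into one variable. By [11, Thm. 2], there is then a unique distribution $P$ such that

$$P(\sigma)=\prod_{X\in\mathrm{vars}(\sigma)}p_X(\sigma_X\mid\sigma)\tag{1}$$

for every finite self-supporting $\sigma$. Here $p_X(\cdot\mid\sigma)$ is the distribution at the leaf that $\sigma$ selects.

The sampler of [11] evaluates a variable $X$ with a stack, starting from the empty instantiation. While the top variable is unsupported, the sampler pushes the first uninstantiated variable on the current path of its tree. When the top variable is supported, it is popped and given a value. For a structurally well-defined CBN this ends after finitely many steps, whatever values are supplied [11, Sec. 5].

**Definition 1.** *The* run *of $X$ in $\omega$ is the sequence of assignments made by this procedure when all values are taken from $\omega$. The set of variables in the run, which includes $X$, is the* relevant network $R_X(\omega)$.

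Each variable has countably many runs, and they are mutually exclusive events. Every prefix of a run is self-supporting. We call instantiations *disjoint* if they have no variable in common. We will use two properties.

**(P1)** If $\omega$ agrees with a prefix of some run of $X$, then the run of $X$ in $\omega$ begins with that prefix and continues with the same next variable, if there is one. This holds because the procedure's choices depend only on the values it has seen.

**(P2)** A finite self-supporting instantiation $\sigma$ is independent of every event determined by countably many finite self-supporting instantiations that are disjoint from $\sigma$. Indeed, a finite intersection of the latter is either empty or again self-supporting, and then Eq. 1 factorizes.

Now fix evidence $\mathbf e=(E_1=e_1,\dots,E_m=e_m)$ on distinct variables, and write $R_i$ for $R_{E_i}$. Observation $i$ *fails* in $\omega$ if $E_i(\omega)\ne e_i$. In that case we call its run a *failing run*. Let $p_i$ be the probability that observation $i$ fails.

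**Definition 2.** *Observation $i$ has* overlap at most $\Delta_i$ *if, in every outcome $\omega$, the set $R_i(\omega)$ meets at most $\Delta_i$ of the sets $R_j(\omega)$ with $j\ne i$. The evidence is* $(\Delta,p)$-bounded *if every observation has overlap at most $\Delta$ and every $p_i\le p$.*

An important special case is a family of bad events, each computed by a decision tree over independent variables. The overlap is then the largest number of other trees that query a variable on one tree's path, on a single input.

## 3 A local lemma for contingent networks

**Theorem 1.** *In a structurally well-defined CBN, suppose that each observation $i$ has overlap at most $\Delta_i$ and that $p_i<2^{-\Delta_i}$. Then*

$$P(\mathbf e)\ \ge\ \prod_{i=1}^m\left(1-2^{\Delta_i}p_i\right)^{2^{-\Delta_i}}.\tag{2}$$

*In particular, $(\Delta,p)$-bounded evidence with $p<2^{-\Delta}$ has probability at least $(1-2^\Delta p)^{m/2^\Delta}$.*

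The difficulty is that overlap constrains only runs that occur together, whereas dependence also arises between runs that contradict each other. In Ex. 2, any two failing runs share the final match. We handle such runs by organizing them into a random tournament of our own, in which a loser is removed and the weight of the winner is doubled.

**Lemma 1.** *Suppose each observation $i$ has overlap at most $\Delta_i$. For each $i$ in a set $U$ of observations, let $\sigma_i$ be a prefix of some run of $E_i$. The prefixes may come from different outcomes, and may be empty or complete. Call $I\subseteq U$* separated *if the $\sigma_i$ with $i\in I$ are pairwise disjoint. Then there are random weights $(W_i)_{i\in U}$ such that:*

*(a) the set $\{i:W_i>0\}$ is always separated;*

*(b) $\mathbb E\prod_{i\in I}W_i=1$ for every separated $I$, and in particular $\mathbb E W_i=1$;*

*(c) $0\le W_i\le2^{\Delta_i}$.*

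*Proof.* Start with all weights equal to 1, and call an index *alive* while its weight is positive. Repeat the following step until the alive set is separated.

For each alive $i$ whose prefix shares a variable with another alive prefix, let $X_i$ be the first such variable in $\sigma_i$. Let $f(i)\ne i$ be an alive index whose prefix contains $X_i$. Then $f$ is also defined at $f(i)$, so $f$ has a cycle $C$. Choose $i\in C$ uniformly at random, set $W_i$ to zero, and double $W_{f(i)}$.

Every step removes an index, so the process stops, and (a) holds.

For (b), fix a separated set $I$. It cannot contain both $i$ and $f(i)$. Hence a step multiplies $\prod_{j\in I}W_j$ by

$$1-\mathbf 1[i\in I]+\mathbf 1[f(i)\in I].$$

Since $f$ permutes $C$, this factor has conditional mean 1. The product therefore keeps its initial expectation.

For (c), suppose $W_j$ is doubled by the removals of $i_1,\dots,i_s$, in that order. Let $Y_a$ be the variable $X_{i_a}$ at the step where $i_a$ is removed, and let $\tau_a$ be the part of $\sigma_{i_a}$ before $Y_a$. At that step, $j$ and $i_{a+1},\dots,i_s$ are alive. By the choice of $Y_a$, the prefix $\tau_a$ is disjoint from all their prefixes.

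Thus $\sigma_j,\tau_1,\dots,\tau_s$ are pairwise disjoint, and some outcome $\omega$ agrees with all of them. By (P1), $R_j(\omega)$ contains every variable of $\sigma_j$, and $R_{i_a}(\omega)$ contains $Y_a$, which is a variable of $\sigma_j$. So $R_j(\omega)$ meets $s$ other relevant networks, and $s\le\Delta_j$. ∎

We combine this with a theorem of Shearer [15], in the form given by Scott and Sokal [14].

**Shearer's theorem.** *Let $\mathcal F$ be a finite family of events forming the vertices of a graph. Suppose each event is independent of the $\sigma$-algebra generated by the other events not adjacent to it. For $\mathcal G\subseteq\mathcal F$, put*

$$\Phi(\mathcal G)=\sum_{\mathcal I}\ \prod_{A\in\mathcal I}\bigl(-P(A)\bigr),$$

*where $\mathcal I$ ranges over the subsets of $\mathcal G$ that contain no edge, including the empty set. If $\Phi(\mathcal G)>0$ for all $\mathcal G\subseteq\mathcal F$, then the probability that no event of $\mathcal F$ occurs is at least $\Phi(\mathcal F)$.*

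*Proof of Thm. 1.* Take as events the failing runs of positive probability, and join two of them if they share a variable. The independence hypothesis holds by (P2). Any two runs of the same observation are adjacent, since they start with the same variable. Let $\beta>0$ be the right side of Eq. 2. We show that $\Phi(\mathcal G)\ge\beta$ for every finite family $\mathcal G$ of these runs.

Let $u_i\le p_i$ be the total probability of the runs of $E_i$ in $\mathcal G$, and let $U=\{i:u_i>0\}$. Independently for each $i\in U$, choose one of these runs as $\sigma_i$, taking the run $\pi$ with probability $P(\pi)/u_i$. Then draw weights for the chosen runs as in Lemma 1. An edgeless subfamily of $\mathcal G$ has at most one run per observation, so

$$\Phi(\mathcal G)=\mathbb E\sum_{I\text{ separated}}\ \prod_{i\in I}(-u_i)=\mathbb E\sum_{I\text{ separated}}\ \prod_{i\in I}(-u_iW_i)=\mathbb E\prod_{i\in U}(1-u_iW_i).$$

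The second equality uses (b). The third uses (a), which makes the term for any other set $I$ vanish.

Put $\theta_i=2^{\Delta_i}p_i<1$ and $t_i=2^{-\Delta_i}W_i$. By (c), $t_i\in[0,1]$, and so

$$1-u_iW_i\ \ge\ 1-\theta_it_i\ \ge\ (1-\theta_i)^{t_i}.$$

Since $\mathbb E t_i=2^{-\Delta_i}$, Jensen's inequality gives

$$\Phi(\mathcal G)\ \ge\ \mathbb E\exp\sum_{i\in U}t_i\ln(1-\theta_i)\ \ge\ \prod_{i\in U}(1-\theta_i)^{2^{-\Delta_i}}\ \ge\ \beta.$$

By Shearer's theorem, every finite family of failing runs is avoided with probability at least $\beta$. There are countably many failing runs, and $\mathbf e$ is the event that none of them occurs. Taking a limit gives $P(\mathbf e)\ge\beta$. ∎

Thm. 4 of [11] shows that likelihood weighting converges, without giving a rate. Below the threshold we obtain one.

**Corollary 1.** *Suppose the evidence is $(\Delta,p)$-bounded with $p<2^{-\Delta}$, and let $0<\varepsilon\le1$. For any query variable $Q$ and value $q$, likelihood weighting with*

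$$N\ge32\,\varepsilon^{-2}\,(1-2^\Delta p)^{-m/2^\Delta}$$

*samples estimates $P(Q=q\mid\mathbf e)$ to within $\varepsilon$ with probability at least $3/4$.*

*Proof.* By Eq. 1, the probability of drawing an instantiation, multiplied by its weight $w\in[0,1]$, is its probability under $P$. Hence $w$ has mean $P(\mathbf e)$, and $y=w\,(\mathbf 1[Q=q]-P(Q=q\mid\mathbf e))$ has mean zero. Both have variance at most $P(\mathbf e)$. The error of the estimate is the ratio $\bar y/\bar w$ of their sample averages. By Chebyshev's inequality, $\bar w\ge P(\mathbf e)/2$ and $|\bar y|\le\varepsilon P(\mathbf e)/2$, except with probability at most $8/(N\varepsilon^2P(\mathbf e))$. Thm. 1 bounds this by $1/4$. ∎

## 4 Tournaments as extremal models

We now write Ex. 2 as a CBN. Take a complete binary tree of depth $\Delta$ with a player at each leaf. Each internal node carries a parentless fair coin, which says whether the winner of the left or the right subtree advances. The decision tree for $E_i$ splits on the coins above player $i$, from the bottom up, and stops at the first one that goes against $i$.

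In every outcome, each coin belongs to exactly two of the networks $R_i$: those of the winners of its two subtrees. So the overlap is at most $\Delta$. The observation of a player who loses never fails. Exactly one player, the champion, never loses, and we are free to choose what happens in that branch of each tree.

The algorithm of [11] sees a CBN through three black boxes. GET-ACTIVE-PARENT walks a decision tree. COND-PROB and SAMPLE-VALUE evaluate and sample the distribution of a variable, given an instantiation that supports it. The lower bound below applies to every randomized algorithm that uses these functions, on instantiations of its own choosing.

**Theorem 2.** *For every $\Delta\ge0$, the following hold for finite acyclic CBNs with binary variables.*

*(a) For every $p\in[0,2^{-\Delta}]$ and every positive multiple $m$ of $2^\Delta$, there is $(\Delta,p)$-bounded evidence with $m$ observations and $P(\mathbf e)=(1-2^\Delta p)^{m/2^\Delta}$.*

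*(b) For every $\ell\ge1$, put $p=2^{-\Delta}(1-2^{-\ell})$. There is a family of CBNs, each with $2^\Delta$ observations, $(\Delta,p)$-bounded evidence and a parentless query $Q$, with the following property. Suppose a black-box algorithm estimates $P(Q=1\mid\mathbf e)$ to within $1/3$ with probability at least $3/4$ on every member of the family. Then in the worst case it makes at least*

$$\frac{2^\ell}{4}=\frac1{4(1-2^\Delta p)}$$

*calls to* COND-PROB *or* SAMPLE-VALUE *for evidence variables.*

*Proof.* For (a), let the champion's observation fail with probability $2^\Delta p$. Each observation then fails with probability $p$, and the evidence for one tournament has probability $1-2^\Delta p$. Take $m/2^\Delta$ disjoint copies.

For (b), add parentless fair coins $H=(H_1,\dots,H_\ell)$ and let $Q=H_1$. The family has one member for each string $h\in\{0,1\}^\ell$. The champion's branch splits on all of $H$, and the observation fails unless $H=h$. Only one player reads $H$ in any outcome, so the overlap is still at most $\Delta$. Each observation fails with probability $p$, and the posterior probability of $Q=1$ is $h_1$.

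The shapes of the trees do not depend on $h$. Only calls to COND-PROB or SAMPLE-VALUE for evidence variables depend on it, and each of them tests at most one string for equality with $h$. Suppose the algorithm makes at most $T$ such calls. Fix all random choices, and run it with every test answered negatively. This execution tests at most $T$ strings, and it is the true execution for every other $h$. Its output is within $1/3$ of at most one of 0 and 1. For uniformly random $h$, the success probability is therefore at most $1/2+T2^{-\ell}$. Hence $T\ge2^\ell/4$. ∎

Part (a) shows that Thm. 1 is sharp. Part (b) shows that, for $m=2^\Delta$ and fixed accuracy, the rate in Cor. 1 has the best possible dependence on $p$. All the models in (b) are also $(\Delta,2^{-\Delta})$-bounded and have $P(\mathbf e)>0$. Since $\ell$ is arbitrary, no black-box algorithm has a bounded cost on that class.

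The relevant networks in (b) grow with $\ell$. Within a constant factor of the threshold, there is an obstacle even for networks of constant size that are given explicitly.

**Corollary 2.** *Fix $\Delta\ge9$. Deciding whether $P(\mathbf e)>0$ is NP-hard for finite binary CBNs with $(\Delta,\,64\cdot2^{-\Delta})$-bounded evidence and relevant networks of at most $\Delta$ variables.*

*Proof.* Satisfiability is NP-hard when each clause has exactly three distinct variables and each variable occurs in at most four clauses [16]. Make the variables of such a formula fair coins. Give each clause its own tournament with $\Delta-9$ rounds, whose champion reads the three variables and fails if the clause is false. A player's network has at most $\Delta-5$ variables. It meets those of at most $\Delta-9$ opponents and nine other champions. Each observation fails with probability $2^{-(\Delta-9)}/8$, and $P(\mathbf e)>0$ exactly when the formula is satisfiable. ∎

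## 5 Inference

The rate in Cor. 1 is exponential in $m$, and likelihood weighting cannot avoid this. If the observations are exact copies of $m$ independent variables, each failing with probability $p$, then a sample has nonzero weight with probability $(1-p)^m$. In this section we remove the dependence on $m$ by combining samples differently.

A *prior sample* is obtained by calling the sampler of [11] with $Q,E_1,\dots,E_m$ as queries and no evidence. It takes finite time, and reveals the runs of these variables in an outcome $\omega\sim P$.

**Theorem 3.** *In a structurally well-defined CBN, suppose the evidence is $(\Delta,p)$-bounded with*

$$p\le\frac{16^{-\Delta}}{2000(\Delta+1)^3}.$$

*Suppose also that in every outcome, $R_Q$ meets at most $\Delta+1$ of the sets $R_i$. Then the function* ESTIMATE *in Fig. 1 halts with probability 1. Its output has mean $P(Q=q\mid\mathbf e)$ and variance at most 5, and the expected number of prior samples it draws is less than 3.*

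The condition on $Q$ is automatic when $Q$ has no parents, because the networks that contain $Q$ all meet one another. Averaging $20/\varepsilon^2$ independent outputs gives error at most $\varepsilon$ with probability at least $3/4$. By Thm. 2(b), the bound on $p$ cannot be relaxed to $2^{-\Delta}$.

The algorithm uses the following notation. Fix an outcome $\omega$ and finite sets of variables $\Lambda$ and $A$. A set $S$ of observations is *linked* to $A$ if every $i\in S$ ends a chain $A,R_{i_1},\dots,R_{i_s}=R_i$ whose indices lie in $S$ and whose consecutive sets meet. Let $\mathcal S(\Lambda,A,\omega)$ be the collection of all sets of failing observations that are linked to $A$ and whose networks avoid $\Lambda$. It always contains the empty set.

```
function ESTIMATE(Q, q) returns an estimate of P(Q = q | e)
  ω ← a fresh prior sample
  if Q(ω) ≠ q then return 0
  x ← 0
  for each S in 𝒮(∅, R_Q(ω), ω)
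    x ← x + (−1)^|S| × PRODUCT(∅, R_Q(ω), S, ω)
  return x

function RATIO(Λ, A) returns an estimate of r(Λ, A)
  ω ← a fresh prior sample;  x ← 1
  for each nonempty S in 𝒮(Λ, A, ω)
    x ← x − (−1)^|S| × PRODUCT(Λ, A, S, ω)
  return x

function PRODUCT(Λ, A, S, ω) returns a product of |S| + 1 estimates
  x ← RATIO(Λ, A);  L ← Λ ∪ A
  for each i in S, in increasing order
    x ← x × RATIO(L, R_i(ω));  L ← L ∪ R_i(ω)
  return x
```

Figure 1: An unbiased posterior estimator for CBNs. The ratio $r$ is defined before Lemma 4.

For the rest of this section we assume the hypotheses of Thm. 3. Call a finite set of variables *narrow* if, in every outcome, it meets at most $\Delta+1$ of the sets $R_i$.

Every set $A=R_j(\omega)$ or $A=R_Q(\omega)$ is narrow. To see this, take any outcome $\omega'$, and let $\omega''$ agree with $\omega$ on $A$ and with $\omega'$ elsewhere. By (P1), a run that reaches $A$ in $\omega'$ also reaches it in $\omega''$. Also by (P1), $A$ is the relevant network of $E_j$ or $Q$ in $\omega''$, so there are at most $\Delta+1$ such runs.

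Let $\Gamma(A)$ be the set of observations whose network meets $A$ in at least one outcome, and put $D=(\Delta+1)2^\Delta$.

**Lemma 2.** *If $A$ is narrow, then $|\Gamma(A)|\le D$.*

*Proof.* For each $i\in\Gamma(A)$, take a run of $E_i$ that reaches $A$, and let $\sigma_i$ be the part before its first variable in $A$. Apply Lemma 1. The prefixes with positive weight are pairwise disjoint, so one outcome agrees with all of them. In that outcome all their runs reach $A$, so there are at most $\Delta+1$ of them. Thus $|\Gamma(A)|=\mathbb E\sum_iW_i\le(\Delta+1)2^\Delta$. ∎

Next we show that failures near a narrow set are rare. Put

$$B=1+\frac1{\Delta+1},\qquad\kappa=\frac1{4(\Delta+1)}.$$

**Lemma 3.** *Let $A$ be narrow. In a random outcome, let $K$ be the largest set of failing observations linked to $A$, and let $n=|K|$. Then*

$$\mathbb E\left[(1+B)^{2n}\,\mathbf 1[n\ge1]\right]\le\kappa.\tag{3}$$

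*The same bound holds when $A$ is the relevant network of $Q$ in that random outcome.*

*Proof.* We first take $A$ fixed, and show that for every $t\ge1$,

$$P\bigl(n>(\Delta+1)(t-1)\bigr)\le(30D^2p)^t.\tag{4}$$

*Choosing a witness.* Suppose $n>(\Delta+1)(t-1)$. We pick $a_1,\dots,a_t\in K$ with pairwise disjoint networks. Given $a_1,\dots,a_{j-1}$, let $V$ be the set of members of $K$ whose networks meet one of theirs. Then $|V|\le(\Delta+1)(j-1)<n$. Follow a chain from $A$ to a member of $K\setminus V$, and let $a_j$ be the first index on it outside $V$. Its predecessor is either $A$ or the network of a member of $V$. The $a_j$ and these members of $V$ form a set $T$ that is linked to $A$ and has at most $2t-1$ elements.

*Describing the witness.* For a set $J$ of positive integers, define an exploration of the outcome. It keeps a list of observations, initially $\Gamma(A)$, and goes through the list in order. At each position in $J$, it carries out the run of the observation at that position. Just before looking at the value of a variable $X$, it appends the members of $\Gamma(\{X\})$ that are not yet listed. Sets are always listed in increasing order.

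Consider the exploration that carries out exactly the runs of the members of $T$. It reaches all of them, because $T$ is linked to $A$. By Lemma 2, its list has length at most $(|T|+1)D\le2tD$. So there are a set $J\subseteq\{1,\dots,2tD\}$ of size less than $2t$, and positions $k_1<\dots<k_t$ in $J$, at which the observations fail with pairwise disjoint networks. The number of choices for $J$ and these positions is at most

$$\left(\sum_{s\le t}\binom{2tD}{s}\right)^2\le(2\mathrm eD)^{2t}\le(30D^2)^t.$$

*The probability of one description.* Fix $J$ and the positions. Let $G_j$ be the event that position $k_j$ gets filled and that the observations at $k_1,\dots,k_j$ fail with pairwise disjoint networks. Let $G_0$ be the sure event.

Let $\sigma$ consist of the values seen at the moment position $k_j$ is filled. The possible $\sigma$ are mutually exclusive self-supporting instantiations, and each determines the list up to that position. Moreover, $\sigma$ is disjoint from every run of the observation placed at $k_j$, since otherwise that observation would have been listed earlier.

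The event $G_j$ is thus a union of mutually exclusive events $\sigma\wedge\pi_1\wedge\dots\wedge\pi_j$, where the $\pi$'s are the failing runs in question. Here $\pi_j$ is disjoint from $\sigma,\pi_1,\dots,\pi_{j-1}$, so by (P2) it is independent of their conjunction. Summing first over $\pi_j$ gives $P(G_j)\le p\,P(G_{j-1})$. Hence $P(G_t)\le p^t$, which proves Eq. 4.

*The network of the query.* When $A=R_Q(\omega)$, start with an empty list and first carry out the run of $Q$, appending observations by the same rule. This lists exactly $\Gamma(A)$. The rest of the argument is unchanged, and Eq. 4 holds again.

*Summing.* We have $(1+B)^{2(\Delta+1)}\le3\cdot4^{\Delta+1}$. Group the outcomes by $t=\lceil n/(\Delta+1)\rceil$. The left side of Eq. 3 is then at most $\sum_{t\ge1}z^t$, where

$$z=3\cdot4^{\Delta+1}\cdot30D^2p=360(\Delta+1)^216^\Delta p\le\frac{0.18}{\Delta+1}.$$

This sum is at most $\kappa$. ∎

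We now identify what the algorithm computes. Let $Z(\Lambda)$ be the probability that the network of every failing observation meets $\Lambda$. Then $Z(\Lambda)\ge Z(\varnothing)=P(\mathbf e)$, which is positive by Thm. 1. Define

$$r(\Lambda,A)=Z(\Lambda\cup A)/Z(\Lambda),$$

and write $R_S$ for the union of the networks $R_i$ with $i\in S$.

**Lemma 4.** *For finite $\Lambda$ and narrow $A$, we have $1\le r(\Lambda,A)\le B$. Moreover,*

$$r(\Lambda,A)=1-\mathbb E\sum_{\varnothing\ne S\in\mathcal S(\Lambda,A,\omega)}(-1)^{|S|}\,\frac{Z(\Lambda\cup A\cup R_S)}{Z(\Lambda)},\tag{5}$$

$$P(Q=q\mid\mathbf e)=\mathbb E\Bigl[\mathbf 1[Q=q]\sum_{S\in\mathcal S(\varnothing,R_Q,\omega)}(-1)^{|S|}\,\frac{Z(R_Q\cup R_S)}{Z(\varnothing)}\Bigr].\tag{6}$$

*Proof.* The bound on $r$ uses the usual local lemma induction. By Lemma 2, the failing runs that meet a narrow set have total probability at most $Dp\le1/(2(\Delta+2))$. We claim that $P(\pi\mid\text{none of }\mathcal F)\le2P(\pi)$ for every failing run $\pi$ and every finite family $\mathcal F$ of failing runs.

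Split $\mathcal F$ into the runs $\mathcal F_1$ that share a variable with $\pi$ and the rest, $\mathcal F_2$. If $\mathcal F_1$ is empty, the claim follows from (P2). Otherwise, by (P2) and induction on $|\mathcal F|$,

$$P(\pi\mid\text{none of }\mathcal F)\le\frac{P(\pi)}{P(\text{none of }\mathcal F_1\mid\text{none of }\mathcal F_2)}\le\frac{P(\pi)}{1-2Dp}\le2P(\pi).$$

The claim extends to countable families by a limit. Apply it to the family of failing runs that avoid $\Lambda\cup A$, and take a union bound over the failing runs that meet $A$. This gives $1\ge1/r(\Lambda,A)\ge1-2Dp\ge1/B$.

For the identities, let $F(\Lambda)$ be the set of failing observations whose networks avoid $\Lambda$. Every subset of $F(\Lambda)$ splits uniquely into a set $S$ linked to $A$ and a subset of $F(\Lambda\cup A\cup R_S)$. Summing signs over all subsets gives, in each outcome,

$$\mathbf 1[F(\Lambda)=\varnothing]=\sum_{S\in\mathcal S(\Lambda,A,\omega)}(-1)^{|S|}\,\mathbf 1[F(\Lambda\cup A\cup R_S)=\varnothing].$$

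For each $S$, condition on the runs of its members. These determine $R_S$ and whether $S\in\mathcal S(\Lambda,A,\omega)$. The last indicator concerns only runs that avoid $R_S$, so by (P2) its conditional mean is $Z(\Lambda\cup A\cup R_S)$. Take expectations, divide by $Z(\Lambda)$, and separate the term $S=\varnothing$. This gives Eq. 5.

For Eq. 6, use the same pointwise identity with $\Lambda=\varnothing$ and $A=R_Q(\omega)$. Multiply it by $\mathbf 1[Q=q]$, and condition on the run of $Q$ as well. ∎

Each quotient in Eqs. 5 and 6 telescopes into $|S|+1$ values of $r$ with narrow second arguments. PRODUCT replaces them by independent calls to RATIO.

*Proof of Thm. 3.* Consider a call to RATIO, and let $n$ be as in Lemma 3 for its sample. Every $S$ that it uses is a subset of $K$.

*Cost.* If $n=0$, the call returns 1. Otherwise it makes at most $(n+1)2^n\le(1+B)^{2n}$ further calls to RATIO through PRODUCT. By Eq. 3, the expected number of these calls is at most $\kappa$, whatever the arguments. The whole recursion below one call therefore has expected size at most $1/(1-\kappa)$, and is finite with probability 1. Likewise, ESTIMATE starts at most $1+\kappa$ such recursions on average. The expected number of prior samples is at most

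$$1+\frac{1+\kappa}{1-\kappa}\le\frac83.$$

*Second moment.* Cut the recursion off at a finite depth, where it returns 1. We show by induction on the depth that the output of RATIO has $L^2$ norm at most $B$. Given a sample with $n\ge1$, independence and the triangle inequality bound the conditional norm by

$$1+\sum_{\varnothing\ne S\subseteq K}B^{|S|+1}\le B(1+B)^n.$$

By Eq. 3, the second moment is at most $1+B^2\kappa$. This is at most $B^2$, since $\kappa\le1/(\Delta+2)=1-1/B\le1-1/B^2$. Fatou's lemma removes the cutoff. The same calculation bounds the second moment of ESTIMATE by $B^2(1+\kappa)\le5$.

*Mean.* Let $\tilde r(\Lambda,A)$ be the mean output of RATIO, so that $|\tilde r|\le B$. Because the recursive calls are independent given the sample, $\tilde r$ satisfies the telescoped form of Eq. 5, as $r$ does. Let $\delta\le2B$ be the supremum of $|\tilde r-r|$ over finite $\Lambda$ and narrow $A$. Corresponding products of $s+1$ factors differ by at most $(s+1)B^s\delta$. Therefore

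$$\delta\le\delta\,\sup_A\mathbb E\bigl[(n+1)(1+B)^n\,\mathbf 1[n\ge1]\bigr]\le\kappa\delta,$$

and $\delta=0$. By Eq. 6, ESTIMATE has mean $P(Q=q\mid\mathbf e)$. ∎

## 6 Related work

Decision trees were used to express context-specific independence by Boutilier et al. [2]. Milch et al. [11] carried this over to infinite and cyclic models, and we use their semantics and sampler unchanged. Kumar and Kuželka [9] exploit the same kind of independence to reduce the variance of likelihood weighting. Dagum and Luby [5] proved that approximate inference in BNs is NP-hard in general. Hiding a single good assignment, as in Thm. 2(b), is a standard device. What the tournament adds is that each individual observation becomes very likely.

The local lemma of Erdős and Lovász [6] and its optimal form, due to Shearer [15, 14], start from a dependency graph that is fixed in advance. Splitting bad events into elementary ones is also standard; see Moser and Tardos [13]. Ex. 1 shows that overlap puts no bound on the degree of the fixed graph of observations. The new step in Thm. 1 is Lemma 1, which obtains Shearer's condition from a hypothesis about single outcomes. As a formula, Ex. 2 is a familiar unsatisfiable instance built on a binary tree. Gebauer, Szabó and Tardos [7] use related tree formulas to show that the local lemma is asymptotically tight for satisfiability.

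The closest precedent for our criterion comes from distributed computing. Brandt, Maus and Uitto [4] and Brandt, Grunau and Rozhoň [3] showed that, for a fixed dependency graph of degree $d$, the condition $p2^d<1$ marks a sharp drop in the number of communication rounds needed to avoid all bad events. Their proofs fix variables one at a time, and let the probability of an event grow by a factor of two for each neighbor. Our weights follow the same accounting. However, we eliminate runs rather than fix variables, and we pay only for neighbors that can be present together. In their setting solutions exist far above $2^{-d}$ when $d$ is large, whereas in ours $2^{-\Delta}$ is the threshold for existence.

Moitra [12] connected the local lemma to inference in graphical models. For constraints on independent variables with fixed dependency degree $d$, Liu et al. [10] recently obtained counting and sampling algorithms under the condition $4\mathrm ep(d+1)^2\le1$. They, and Jain, Mizgerd and Pham [8], use recursive unbiased estimators of conditional probabilities, and Fig. 1 is an estimator of the same general kind. Its expansion over linked sets is a standard polymer expansion, and the witnesses in Lemma 3 adapt the trees of Alon [1]. When the dependency graph really is fixed, those algorithms allow much larger $p$ than Thm. 3. Thm. 2 shows that their polynomial conditions cannot be retained when degree is replaced by overlap.

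## 7 Conclusion

We have determined how much of the local lemma survives when dependencies are counted one outcome at a time. For structurally well-defined CBNs with countable domains, the threshold falls from order $1/\Delta$ to exactly $2^{-\Delta}$. Below it, tournaments minimize the probability of the evidence, and likelihood weighting has a rate that depends only on $m$, $\Delta$, $p$ and the accuracy. At the threshold, no black-box algorithm has such a rate.

These results concern observations that are individually likely and that overlap little. They say little about a model such as the balls-and-urn example of [11], where one variable is relevant to every observation. We have also not located the exact point at which the number of samples can be made independent of $m$. For queries satisfying our overlap condition, it lies between $16^{-\Delta}/(2000(\Delta+1)^3)$ and $2^{-\Delta}$. Closing this gap remains open.
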